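\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\Ahat}{\hat{A}}
\newcommand{\Dmax}{D_{\rm max}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\plog}{\operatorname{polylog}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\pf}{\medskip\noindent{\em Proof.}\ }
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\title{Lossy Compression in Linear Time\\ with Scaling Exponent Below Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed-rate lossy compression of a known memoryless source,
with finite alphabets, a single-letter distortion measure and a
distortion level $0<D<\Dmax$. We construct codes of blocklength $n$
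that achieve expected distortion at most $D$ at rate
$R(D)+O(n^{-1/2-c})$, where $c>0$ is an absolute constant. The encoder
and the decoder each take $O(n)$ steps in the worst case, on a
random-access machine with words of $O(\log n)$ bits. A gap $\gamma$
to the rate-distortion function therefore costs constant time per
symbol and $O(\gamma^{-\mu})$ words of memory, with $\mu<2$. For the
HYB algorithm of Gioran and Kontoyiannis, the bounds on both encoding
time and memory are exponential in $\gamma^{-2}$. The best published
guarantees for polar codes require superlinear time and an exponent
$\mu>2$. Our construction also achieves the second-order (dispersion)
rate under the excess-distortion criterion. The results are asymptotic:
$c$ is very small and the implied constants are very large.
\end{abstract}

\noindent{\small{\bf Keywords --- } Lossy data compression,
rate-distortion theory, linear time, scaling exponent, dispersion,
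polarization, channel simulation}

\section{Introduction}

A lossy source code is judged by how close it comes to the
rate-distortion function $R(D)$ and by the time and memory it needs to
get there. When computation is free, the first question is well
understood for discrete memoryless sources. Under regularity
conditions, the best codes of blocklength $n$ and average distortion
$D$ exceed $R(D)$ by $\Theta(n^{-1}\log n)$ bits/symbol \cite{zyw}. If
the distortion may exceed $D$ only with a given probability, the excess
rate is governed by the dispersion of the source \cite{ik,kv}; see
\cite{tan} for the next term. These results rest on exhaustive search
through exponentially large codebooks.

Gupta, Verd\'u and Weissman \cite{gvw} reduced the search by applying a
short random code to consecutive sub-blocks. Gioran and Kontoyiannis
\cite{gk} replaced the codebook with a single database, which saves
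memory. Their HYB algorithm reaches rate $R(D)+\gamma$ and distortion
$D+\epsilon$ with constant decoding time per symbol and encoding time
$(\lambda_1/\epsilon)^{\lambda_2/\gamma^2}$ per symbol
\cite[Theorem~2]{gk}, using a database of comparable size. Letting
$\gamma$ vanish slowly gives an asymptotically optimal code with
encoding time $O(ng(n))$, for any increasing unbounded $g$
\cite[Theorem~3]{gk}.

Polar codes \cite{arikan} removed the exponential dependence on the
gap. They achieve $R(D)$ with $O(n\log n)$ operations \cite{ku,hy}, and
a blocklength $O(\gamma^{-\mu})$ suffices for gap $\gamma$ \cite{gb}.
The number $\mu$ is called the scaling exponent. Large kernels bring
$\mu$ arbitrarily close to $2$ \cite{fhmv,gry,wd1}, and pruning lowers
the number of operations to $O(n\log\log n)$ \cite{wd2}. Wang's thesis
\cite{wang} combines these two advances and extends them to lossy
compression. It is the strongest published trade-off that we know of.
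For generic channels, $\mu=2$ cannot be improved. For lossy compression
with average distortion there is no such obstruction, since optimal
codes have exponent $1$.

Here we introduce an algorithm, termed LIN, that improves on both sides
of this trade-off. For known memoryless sources on finite alphabets, it
runs in $O(n)$ word operations and has scaling exponent strictly less
than $2$ (Theorems~3 and~4). Because its loss is $o(\sqrt n)$ bits per
block, it also achieves the dispersion term.

The idea is easiest to describe for a sampling problem. An encoder knows
the biases of $M$ independent bits and must convey a sample of them
cheaply. Polarization transforms the bits in groups of $N$. Most outputs
become nearly fair or nearly determined, and about $\sqrt N$ per group
remain undecided. These are treated one after another, so one problem of
size $M$ becomes $\sqrt N$ problems of size $M/N$. The recursion has
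about $\sqrt M$ calls and loses a few bits in each. We do not reduce the
number of undecided outputs. We arrange for many of them to be
{\em conditionally independent}, so that they can share a call.

Section~\ref{s:stg} carries this out with a polynomial-time sampler,
STG. In Section~\ref{s:lin} STG is used only on small subproblems, while
table look-up and pruned polarization handle the bulk of the data.
Section~\ref{s:con} lists what remains open, and the proofs are in the
appendix.

Several ingredients are borrowed. Sampling by polarization appears in
\cite{ku,hy}, its exact form in \cite{sbpw}, and a version with random
permutations in \cite{soft}; the wider subject is surveyed in \cite{fg}.
Random kernels and concave potentials are used as in
\cite{fhmv,gry,wd1}, and pruning as in \cite{wd2}. Our staggered
schedule is related to diagonal layering \cite{foschini} and to the
staircase of \cite{hu}. Treating fixed and free bits by linear algebra
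is the principle of erasure quantization \cite{my}. We also use the
leftover hash lemma \cite{ill}, Gallager's representation of a
nonuniform law by uniform bits \cite{gallager}, and the ``four
Russians'' method of tabulating blocks of logarithmic length.

\section{Splitting steps and the STG sampler}
\label{s:stg}

We fix notation in Section~\ref{s:set}, describe a general recursive
step in Section~\ref{s:split}, and define STG in Section~\ref{s:cell}.

\subsection{The setting}
\label{s:set}

The source $\{X_i\}$ is i.i.d.\ with a known, strictly positive
distribution on a finite alphabet $A$. The reproduction alphabet
$\Ahat$ is finite, and $\rho:A\times\Ahat\to[0,\infty)$ satisfies
$\min_y\rho(x,y)=0$ for each $x$. We write
$\rho_n(x_1^n,y_1^n)=n^{-1}\sum_i\rho(x_i,y_i)$ and
$\Dmax=\min_yE\rho(X_1,y)$, and we fix $D\in(0,\Dmax)$. Logarithms are
in base 2.

It is classical \cite{berger,csiszar} that $R(D)>0$, and that it is
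achieved, with distortion exactly $D$, by a channel $W_\lambda$ with
output distribution $Q^*$, where $\lambda>0$ and
\[
W_u(y|x)=\frac{Q^*(y)2^{-u\rho(x,y)}}{Z_u(x)},\qquad
Z_u(x)=\sum_yQ^*(y)2^{-u\rho(x,y)}.
\]
We discard the letters with $Q^*(y)=0$. The tilted information
$\jmath(x)=-\lambda D-\log Z_\lambda(x)$ satisfies
$E\jmath(X_1)=R(D)$, and its variance $V(D)$ is the dispersion
\cite{kv}.

Time is counted on a random-access machine with words of
$\Theta(\log n)$ bits and unit-cost arithmetic and look-up. As in
\cite{gk}, the encoder and decoder share a read-only database, which we
count as memory. We write $\tv$ for total variation distance and
$\plog M$ for $(\log M)^{O(1)}$.

\subsection{Splitting steps}
\label{s:split}

A {\em pool} is a list $p=(p_1,\ldots,p_M)$ of rational probabilities.
It defines a product law on $\F^M$, with entropy $H(p)$. In a
{\em sampler}, the encoder knows $p$ and has private coins, the decoder
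knows $M$, and both read a common tape of fair bits. The encoder sends a
prefix-free message, after which both hold the same string. The sampler
is {\em exact} if this string has the product law. Its {\em excess} is
the expected message length minus $M-H(p)$.

For a random probability $\pi$, put
\[
\zeta(\pi)=\min\{E\min(\pi,1-\pi),\,E|1-2\pi|\},\qquad
z(\pi)=\min\{2E\sqrt{\pi(1-\pi)},\,E|1-2\pi|\}.
\]
Then $\zeta\le z\le2\sqrt\zeta$. For a pool, $\zeta(p)$ and $z(p)$ refer
to a uniformly chosen entry. Given a reference size $M_*\ge M$, a pool
is {\em settled} if $\zeta(p)\le M_*^{-4}$. If the first average in
$\zeta$ is that small, the encoder draws the sample and sends it
verbatim. Otherwise both parties read $M$ bits from the tape.

A {\em gadget} applies a random invertible linear map, drawn from the
tape, to $N$ input bits and possibly some private fair {\em dummy} bits.
Its outputs are divided into an ordered list of {\em rounds}. It has a
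{\em predictor}, which computes a product law for each round from the
input probabilities, the map and the earlier rounds.

A {\em splitting step} permutes the pool using the tape and feeds groups
of $N$ entries to independent copies of a gadget. The fewer than $N$
remaining bits are sampled and sent verbatim. The outputs are then
generated round by round. In each round, the predicted probabilities of
all the groups are rounded to $\lceil20\log M_*\rceil$ binary places and
collected into one or more {\em child pools}, which are sampled
recursively. Finally both parties invert the maps.

Predictions may be inaccurate, so we add the usual maximal-coupling
{\em correction}. Given the permutation and the maps, let $\sP$ be the
true law of all the outputs and $\sQ$ the law defined by the
predictions. The generated value $u$ is accepted with probability
$\min\{1,\sP(u)/\sQ(u)\}$. On rejection, the encoder discards the
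children's messages and draws a value from the normalized measure
$(\sP-\sQ)_+$. It sends that value verbatim, together with the number of
tape bits to skip. A settled pool read from the tape is corrected in the
same way, with $\sQ$ uniform.

Two gadgets are standard. The {\em pair} gadget outputs $y_1+y_2$ and
then $y_2$. The {\em hash} gadget applies a uniformly random invertible
matrix and outputs one bit per round. Both predict with the true
conditional probabilities and form one child per round. To choose among
gadgets we use an integer $h\ge4$, the number $a=40h$, and the potential
\[
\varphi(z)=\big(a/\log(1/z)\big)^h\quad(z\le2^{-a}),\qquad
\varphi(z)=1\quad(z>2^{-a}).
\]
Differentiating twice shows that $\varphi$ is nondecreasing and concave.
From a constant-precision estimate of $z$, the encoder announces each
unsettled pool as {\em extreme} or {\em central}. It does so in such a
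way that extreme pools have $z\le2^{-a}$ and central pools have
$z\ge2^{-a-1}$. Central pools therefore have $\varphi(z)\ge1/2$.

\subsection{The STG sampler}
\label{s:cell}

The gadget that STG applies to central pools is built in four stages.
All matrices below are independent and uniform among invertible
matrices. They and the delays $\theta$ are drawn from the tape.

\head{Streams.} An {\em $(\ell,\sigma)$-stream} on an input
$V\in\F^\ell$ consists of $\theta$ dummy bits, then the bits of $GV$,
then $\sigma-\theta$ dummy bits. Here $G$ is a random matrix and
$\theta$ is uniform on $\{1,\ldots,\sigma\}$. Given several streams,
{\em row} $t$ is the vector $V_t$ of their $t$th bits.

\head{Staggering.} To {\em stagger} rows $V_1,\ldots,V_T$ with lag $g$,
multiply each $V_t$ by its own random matrix $G_t$, and assign bit $r$
of $G_tV_t$ to {\em phase} $gt+r$. A phase contains at most one bit from
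each row.

\head{Nodes.} Let $s$ be a large integer. A {\em node} turns $s^{14}$
input bits into $s^4$ streams of type $(s^{10},s^5)$. It cuts their rows
into batches of $s$ consecutive rows and staggers each batch with lag
$130s$. All phases of a batch precede those of the next batch. Thus each
phase of a node has at most $s$ bits.

\head{Cells.} Put $m=s^{14}$, $\xi=10^{-4}$ and
$J=\lceil s^{6+3\xi}\rceil$. A {\em cell} has $N=s^{227}$ inputs, which
form the {\em column} of depth $0$. A column of depth $k<16$ is
{\em expanded} by feeding its bits, in groups of $s^{14}$, to
independent nodes. The bits in any one output position, one from each
node, form a column of depth $k+1$. A {\em design} specifies $J$
{\em active} phases for each column that may be expanded.

The rounds of the cell are produced by calling the following procedure
on the input column. Its argument $\cC$ is a set of at most $s^k$
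columns of depth $k$.
\begin{itemize}
\item If $k<16$, expand every column of $\cC$. For $i=1,\ldots,J$, first
emit all remaining bits of inactive phases that precede the $i$th active
phase of their node, one bit per round and in phase order. Then call the
procedure on the set of all new columns that lie in an $i$th active
phase. At the end, emit the remaining inactive phases in the same way.
\item If $k=16$, each column has $s^3$ bits. Turn each into an
$(s^3,s^3)$-stream and stagger the $2s^3$ rows with lag $36m$. Each
nonempty phase is one round.
\end{itemize}
For large $s$, a cell has at most $3N$ outputs.

\head{The sampler.} STG takes $h=5\cdot10^6$, and in every call $M_*$ is
the size $M$ of the current pool. Pools of size at most a large constant
$M_1$ are sent verbatim, and settled pools are treated as above. Extreme
pools are split with the pair gadget. Central pools are split with
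cells, $s$ being the least integer with $s^{14}\ge15\log M$. The encoder
first finds a design (Lemma~5) and sends it.

In each round of a cell step, each output position gives a list of
predicted probabilities, one per cell. A list with
$\zeta\le\exp(-s^{\xi/2})$ is a child by itself. All other lists of that
round are {\em joined into a single child}. The encoder announces which
lists are joined.

\head{Theorem 1.} {\sc [STG Excess]} There is an absolute constant
$\kappa\ge1$ such that, for every pool of $M$ rationals of at most $b$
bits each, STG is exact, has excess $O(M^{0.499})$, and runs in expected
time $O((Mb)^\kappa)$.

\head{Remark.} Staggering works because the information content of a row
changes slowly with $t$. At any phase, the early rows are then already
decodable, the late rows still look uniform, and a single row lies in
between. In a node this picture fails with probability up to $2^{-s}$,
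which is too large to ignore. However, a failure involves only $s$ bits,
so the predictor can sum over all likely failure patterns. In the final
staggering the failure probability is polynomially small in $M$.

\section{The LIN algorithm}
\label{s:lin}

We first describe a sampler for a channel. Fix $\alpha>0$. Let $W$ be a
channel from $A$ to $\Ahat$ and $Q$ a distribution on $\Ahat$, with all
entries at least $\alpha$ and given to $O(\log n)$ bits. The encoder
knows $W$ and $x\in A^n$, and both parties know $Q$.

Set $b=\lceil5\log n\rceil$ and
$b_1=\lceil2\ell\log(2/\alpha)\rceil$, where $\ell$ is the largest
integer with $|A|^\ell2^{b_1}\le\sqrt n$. Thus $\ell=\Theta(\log n)$.
Partition $[0,1)$ into intervals indexed by $y\in\Ahat^\ell$, with
endpoints that are multiples of $2^{-b}$ and with lengths
$Q'(y)=Q^\ell(y)(1+O(n^{-4}))$. A reproduction block is represented by a
uniformly chosen $b$-bit point of its interval.

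The {\em entrance step} permutes the $n$ positions at random and cuts
them into blocks of length $\ell$. Leftover letters are sampled and sent
verbatim. The outputs of a block are the first $b_1$ bits of its point,
multiplied by a random invertible matrix common to all blocks, followed
by the other $b-b_1$ bits. Each output is masked by adding a fresh tape
bit. The masked outputs are generated in $b$ rounds, one bit per block
in each, from their rounded conditional probabilities. This produces $b$
pools.

These pools are sampled recursively, with $M_*=n$ throughout. Let
$\omega=1/(4\kappa)$ and $h=\lceil2000/\omega\rceil$. Pools of size at
most $n^\omega$ are passed to STG. A larger pool is finished if it is
settled, split with the pair gadget if it is extreme, and split with a
hash gadget of large constant size $\ell_0$ if it is central.
Corrections are made only inside STG.

\head{Theorem 2.} {\sc [Linear-Time Sampling]} Let $c=\omega/8000$.
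There is a constant $C=C(|A|,\alpha)$ such that, for all large $n$ and
all $x,W,Q$ as above, the sampler can be coupled with a string
$Y\sim W^n(\cdot|x)$ so that the following holds with probability at
least $3/4$. Both parties stop within $Cn$ steps, both output $Y$, and
the message length is at most
\[
\log\frac{W^n(Y|x)}{Q^n(Y)}+Cn^{1/2-2c}.
\]

The message length still fluctuates by order $\sqrt n$. To obtain a
fixed rate $R$, LIN divides the source string into a long first part and
a second part of length $\lceil n^{2/3}\rceil$. It samples the first
part through $W_\lambda$. It samples the second through $W_u$, with $u$
chosen to use up the remaining bits. Each part is cut into
$\lceil\log n\rceil$ pieces, and a bounded number of retries per piece
is allowed on average. All coins are read from the database, so the
resulting code is deterministic.

\head{Theorem 3.} {\sc [LIN Performance]} In the setting of
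Section~\ref{s:set} there is a constant $C$ with the following property.
For all large $n$ and every $R$ with $|R-R(D)|\le n^{-1/2}\log n$, there
is a database with which LIN uses $\lfloor nR\rfloor$ bits, and encodes
and decodes every source string within $Cn$ steps and $Cn$ words of
memory. With probability at least $1-n^{-2}$ its reproduction satisfies
\begin{equation}
\rho_n(X_1^n,Y_1^n)\le D+\frac1\lambda
\Big(\frac1n\sum_{i=1}^n\jmath(X_i)-R\Big)+Cn^{-1/2-c}.
\label{e:main}
\end{equation}

The next statement is the counterpart of Theorems~2 and~3 of \cite{gk}.

\head{Theorem 4.} {\sc [LIN Trade-off and Dispersion]} In the setting of
Section~\ref{s:set}, let $\mu=2/(1+2c)<2$.

(a) For every sufficiently small $\gamma>0$, LIN with a suitable
blocklength $n=O(\gamma^{-\mu})$ has rate at most $R(D)+\gamma$ and
expected distortion at most $D$. Its encoding and decoding times per
symbol are bounded independently of $\gamma$, and it uses
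$O(\gamma^{-\mu})$ words of memory.

(b) For fixed $\epsilon\in(0,1)$ and all large $n$, LIN achieves
$\Pr\{\rho_n(X_1^n,Y_1^n)>D\}\le\epsilon$ in time $O(n)$, at rate
\[
R(D)+\sqrt{V(D)/n}\;\Phi^{-1}(1-\epsilon)+O(n^{-1/2-c}),
\]
where $\Phi$ is the standard normal distribution function.

\head{Remarks.}

1. The guarantees for a gap $\gamma$ compare as follows. For HYB we take
distortion slack $\epsilon=\gamma$, and for polar codes $\delta>0$ is
arbitrary.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
&encoding/symbol&decoding/symbol&memory\\ \hline
HYB \cite{gk}&$\gamma^{-O(\gamma^{-2})}$&$O(1)$&$\gamma^{-O(\gamma^{-2})}$\\
Pruned polar \cite{wang}&$O(\log\log\frac1\gamma)$&$O(\log\log\frac1\gamma)$&$O(\gamma^{-2-\delta})$\\
LIN&$O(1)$&$O(1)$&$O(\gamma^{-\mu})$, $\mu<2$\\ \hline
\end{tabular}
\end{center}

2. Under the regularity conditions of \cite{ik,kv}, no code of any
complexity improves on the first two terms in part (b).

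3. No search for the database is needed. Apart from a few numerical
constants of the source, it consists of fair bits, and a random choice
works with probability $1-O(1/n)$.

\section{Conclusions and Extensions}
\label{s:con}

For known memoryless sources on finite alphabets, linear-time codes can
come within $O(n^{1/2-c})$ bits per block of the rate-distortion
function. The exponent $2$ of channel coding is therefore not a limit
for lossy compression, even at the smallest possible order of running
time.

The result leaves a wide gap to the optimal redundancy of order $\log n$
bits per block. We have not tried to optimize $c$. The cells take effect
only at blocklengths far beyond any experiment, so we report no
simulations. The time bound counts word operations, and we make no claim
of linear Boolean circuit size. It would be interesting to find the best
scaling exponent attainable in linear time, and a staggered construction
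of practical size.

\section*{Appendix}

\subsection*{Proof of Theorem 1.}

Lemmas~1--5 analyze hashing, streams, staggering, nodes and cells in
turn. Lemma~6 does the accounting for one splitting step.

A quantity is {\em negligible} if it is $O(\exp(-c_0s^\xi))$ with
absolute constants, $c_0>0$. Predictors use fair bits whenever a
conditional law is undefined. The bounds in Lemmas~1 and~3 are affine in
the exceptional probabilities. They therefore remain valid on average
when all laws are conditioned on side information that is independent of
the hashing matrices.

Let $G$ be a random invertible $L\times L$ matrix, and let $G^rv$ denote
the first $\min(r,L)$ bits of $Gv$ (no bits if $r\le0$). Then
\begin{equation}
\Pr\{G^rv=G^rv'\}\le2^{-r}\qquad(v\ne v').
\label{e:coll}
\end{equation}
Let $\nu$ be a measure of mass $|\nu|\le1$ whose atoms are at most
$2^{-r-\Lambda}$. By (\ref{e:coll}) and Cauchy--Schwarz we have the
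leftover hash lemma \cite{ill},
\begin{equation}
E\,\big\|G^r\nu-|\nu|\cdot{\rm uniform}\big\|_1\le2^{-\Lambda/2}.
\label{e:lhl}
\end{equation}
Next, take $\ell$ i.i.d.\ pairs, each consisting of a random probability
and a bit drawn with that probability. Let $K$ be the self-information
of the bits given the probabilities. Each summand $\iota\ge0$ has
$E2^{\iota/2}\le\sqrt2$, so Bernstein's inequality gives
\begin{equation}
\Pr\{|K-EK|>w\}\le2\exp(-c_0w^2/\ell)\qquad(0<w\le\ell).
\label{e:bern}
\end{equation}

\head{Lemma 1.} Let $V$ have law $\nu$ on $\F^L$, and put
$K=-\log\nu(V)$. Let $q_j$ be the conditional probability of the
realized $j$th bit of $GV$, given $G$ and the earlier bits, and let
$e_j=1\{j\le K\}$. For every $w>0$,
\[
E|q_j-2^{-e_j}|\le2\Pr\{|K-j|<w\}+5\cdot2^{-w/2}.
\]
In particular, suppose $\Pr\{|K-\bar K|>w\}\le\delta$ for a constant
$\bar K$. Then $3\delta+5\cdot2^{-w/2}$ bounds $E(1-q_j)$ when
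$j\ge\bar K+2w$, and bounds $E|q_j-\frac12|$ when $j\le\bar K-2w$.

\pf Call a point heavy if its self-information is at most $j-w$, and
light if it is at least $j+w$. The other points have mass
$\tau=\Pr\{|K-j|<w\}$ and contribute at most $\tau$.

If $V$ is heavy, then $1-q_j$ is at most the mass of the other points
with prefix $G^{j-1}V$, divided by $\nu(V)$. By (\ref{e:coll}) this has
mean at most $2^{1-w}$. There are at most $2^{j-w}$ heavy points, so a
light $V$ shares its prefix with one of them with probability at most
$2^{1-w}$. The remaining contribution is at most
$\frac12\sum_u|G^j\nu(u0)-G^j\nu(u1)|$, summed over prefixes $u$ of no
heavy point. Applying (\ref{e:lhl}) to the light part bounds its mean by
$\frac12(\tau+2^{-w/2})$. Adding these terms proves the inequality, and
the last assertion follows from it. \qed

\head{Lemma 2.} Let $\sigma$ be large, $\ell\le\sigma^2$ and
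$\Lambda\ge1$. Take at most $\Lambda\sigma^{2/3}$ independent
$(\ell,\sigma)$-streams with arbitrary input laws. Let $I_t$ be the
self-information of row $t$ given the earlier rows, the matrices and the
delays. Let $F_t$ count the streams with
$t\notin(\theta+K,\theta+\ell]$, where $K$ is the self-information of
that stream's input.

(a) Each of the events $|I_t-F_t|>10\Lambda$ and
$|F_{t+1}-F_t|>3\Lambda$ has probability at most $2^{-\Lambda}$.

(b) The conditional law of row $t$ is a mixture of uniform laws on
subcubes. From its bit probabilities one can list at most
$2^{10\Lambda}$ components, in polynomial time per component, so that
the omitted weight has mean at most $2^{-\Lambda}$.

\pf For one stream, let $q$ be the conditional probability of its
realized $t$th bit, let $e$ be its contribution to $F_t$, and put
$\Delta=|q-2^{-e}|$. At a dummy position $\Delta=0$. Lemma~1 with
$w=4\log\sigma$, averaged over $\theta$, gives
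$E\Delta=O(\sigma^{-1}\log\sigma)$.

Treating $q\ge1/4$ and $q<1/4$ separately, we find
$2^{|\log q+e|/4}\le1+O(q^{-1/4}\Delta^{3/4})$. Since $Eq^{-1}\le2$,
H\"older's inequality gives
\[
E\,2^{|\log q+e|/4}\le1+O((E\Delta)^{3/4})\le1+\sigma^{-2/3}.
\]
By independence, $E2^{|I_t-F_t|/4}\le\exp(\Lambda)\le2^{3\Lambda/2}$.
The delay is independent of $K$, so a stream's contribution changes
between $t$ and $t+1$ with probability at most $2/\sigma$. Hence also
$E2^{|F_{t+1}-F_t|}\le2^{3\Lambda/2}$. Markov's inequality gives (a).

For (b), each bit probability lies in $[0,\frac12]$ or $[\frac12,1]$.
Write it as a mixture of the two endpoints of that interval. The farther
endpoint has weight $d\le\min(\frac12,2\Delta)$. Expanding the product
gives one subcube for each set of streams that use the farther endpoint.
The sets of weight at least $2^{-10\Lambda}$ are closed under taking
subsets, so depth-first search lists them. The other sets have total
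weight at most $2^{-10\Lambda/4}\prod(1+d^{3/4})$, whose mean is at most
$2^{-5\Lambda/2}2^{3\Lambda/2}$. \qed

Now let rows $V_1,\ldots,V_T$ have any joint law, and let $I_t$ be the
self-information of $V_t$ given $V_{<t}$. Stagger them with lag $g$ and
fix a phase $\tau$. Put $r_t=\tau-gt-1$. The bits of row $t$ seen before
this phase are $S_t=G_t^{r_t}V_t$. Its bit in this phase, if there is
one, is denoted $B_t$.

The {\em row predictor} examines $t=1,2,\ldots$ in order. It forms the
posterior of $V_t$ given $S_t$ and $V_{<t}=\hat v_{<t}$, and lets
$\hat v_t$ be the coordinatewise mode. It accepts $\hat v_t$ if
$G_t^{r_t}\hat v_t=S_t$ and
$\Pr\{V_t=\hat v_t\mid V_{<t}=\hat v_{<t}\}\ge2^{\Lambda-r_t}$. For
accepted rows it computes $B_t$ from $\hat v_t$. For the first rejected
row it uses the posterior law of $B_t$. For all later rows it uses fair
bits. Call the resulting product law $\Pi$.

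\head{Lemma 3.} Let $\Lambda\ge1$. Suppose that, with probability at
least $1-\delta$, we have $I_{t+1}\ge I_t-g+3\Lambda$ for all $t$. Put
$\eta=T^2(\delta+2^{-\Lambda/2})$.

(a) The mean distance between $\Pi$ and the law of $B=(B_t)$, given
$S=(S_t)$ and the matrices, is $O(\eta)$.

(b) Suppose also that $\Pr\{|I_t-\bar I|>w\}\le\delta'$ for some $t$,
some constant $\bar I$ and some $w\ge\Lambda$. If
$|r-\bar I|\ge2w+1$, then both the predicted and the true conditional
probability of bit $r$ of $G_tV_t$ have $\zeta=O(\eta+\delta')$.

\pf Say that row $t$ {\em passes} if the test accepts when it is run
with the true $V_{<t}$. If $I_t\le r_t-\Lambda$, then (\ref{e:coll}) and
Markov's inequality show that $V_t$ has posterior mass above $1/2$,
except with probability $2^{-\Lambda}$. At most $2^{r_t-\Lambda}$
vectors are likely enough to be accepted, so a wrong vector is accepted
with probability at most $2^{-\Lambda}$. Thus, outside an event of
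probability $2T2^{-\Lambda}$, row $t$ passes exactly when
$I_t\le r_t-\Lambda$, and passing rows are decoded correctly.

Let $t^\circ$ be the first row that does not pass, or $T+1$ if all pass.
Outside the exceptional events, $I_t-r_t$ grows by at least $3\Lambda$
from each row to the next. Consequently $I_t\ge r_t+1+\Lambda$ for all
$t>t^\circ$.

For $t=T,\ldots,1$ in turn, replace $(S_t,B_t)$ by fresh fair bits on
the event $\{t^\circ<t\}$. This event is determined by $V_{<t}$ and
$G_{<t}$, and on it all later rows have already been replaced. By
(\ref{e:lhl}), the replacement changes the joint law of the matrices,
$t^\circ$, $V_{\le t^\circ}$, $S$ and $B$ by at most
$\delta+2T2^{-\Lambda}+2^{-\Lambda/2}$. The total change is $O(\eta)$.

In the modified law, condition on the matrices, $t^\circ=t$, $V_{<t}$
and $S$. The event $\{t^\circ=t\}$ is determined by the matrices,
$V_{<t}$ and $S_t$. So the bits $B_{<t}$ are determined, $B_t$ has its
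posterior law given $(V_{<t},S_t)$, and the later bits are independent
and fair. This law equals $\Pi$ unless a row before $t^\circ$ was
decoded wrongly. Part (a) follows by the triangle inequality.

For (b), let $r=r_t+1$ and discard the exceptional events. If
$r\ge\bar I+2w+1$, then $I_t\le r_t-\Lambda$. This forces $t<t^\circ$,
so the prediction is $0$ or $1$. If $r\le\bar I-2w-1$, then
$t\ge t^\circ$. The prediction is then $1/2$ or the posterior
probability given $(V_{<t},S_t)$. By Lemma~1, the latter is within
$O(\delta'+2^{-w/2})$ of $1/2$ in mean. Part (a) transfers these bounds
to the true conditional probability. \qed

Consider a node whose inputs are independent bits with known
probabilities. Fix a phase. Let $\nu$ be its law given the node's
matrices, delays and earlier phases. Let $\Pi$ be the row prediction for
its batch, conditional on the earlier batches, with $\Lambda=5s$. All
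coordinates of $\Pi$ but at most one are constant or fair. Fixing that
coordinate gives two parallel subcubes, on each of which $\Pi$ is
constant. If there is no such coordinate, there is one subcube.

Define a measure $\nu'\le\nu$ that equals, on each of these subcubes,
the minimum of $\nu$ over that subcube, and vanishes elsewhere. When the
phase takes the value $v$, its {\em hint} is blank with probability
$\nu'(v)/\nu(v)$, and is $v$ otherwise. Since $\nu'$ is a multiple of a
product law, the bits of the phase are independent once we also
condition on the hint. We call their conditional probabilities
{\em labels}. All these quantities can be computed by enumerating the at
most $2^{2m}$ values of the inputs and dummy bits. Hints are never
transmitted.

We will use the following observation. Suppose a variable equals a fixed
value except with probability $\delta$. Then additional conditioning on
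it changes any conditional probability by at most $2\delta$ in mean.
Indeed, both probabilities are within $\delta$ in mean of the one
conditioned on that fixed value.

\head{Lemma 4.} Let $s$ be large.

(a) For any input probabilities, each hint of a node is non-blank with
probability at most $2^{-s}$.

(b) Suppose the input probabilities are i.i.d.\ with any law. Then there
is a set of at most $J$ phases, depending only on that law, outside
which every label has negligible $\zeta$.

\pf Lemma~2 applies with $\Lambda=5s$, because
$s^4\le5s\cdot s^{10/3}$. Within a batch it gives
$|I_{t+1}-I_t|\le23\Lambda$, except with probability $2s2^{-\Lambda}$.
The lag is $26\Lambda$, so Lemma~3 gives
$E\,\tv(\nu,\Pi)=O(s^32^{-5s/2})$. Every atom of $\nu'$ is at least the
corresponding atom of $\Pi$ minus $\tv(\nu,\Pi)$. Hence
$1-|\nu'|\le2^s\tv(\nu,\Pi)$, which proves (a).

For (b), put $w=s^{5+\xi}$. By (\ref{e:bern}), each stream has
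$|K-EK|\le w$ except with negligible probability. Consider a batch whose
row indices are all farther than $3w$ from $0$, $EK$ and $s^{10}$. It
contains no dummy bits. By Lemma~1, its law given the earlier batches is
within negligible mean distance of the uniform law if it lies before
$EK$, and of a point mass if it lies after. The same holds after
hashing. Its conditional probabilities therefore have negligible
$\zeta$.

There are $O(s^{4+\xi})$ other batches. Here $F_t$ is a sum of $s^4$
independent indicators. By Hoeffding's inequality and Lemma~2,
$|I_t-EF_t|\le2s^{2+\xi}$ except with negligible probability. By
Lemma~3(b), only the positions with $|r-EF_t|=O(s^{2+\xi})$ need to be
excluded. Since $|EF_{t+1}-EF_t|\le2s^4/s^5\le1$, these positions occupy
$O(s^{2+\xi})$ phases per batch. The total is $O(s^{6+2\xi})\le J$.
Finally, by (a), each label is within $2^{1-s}$ in mean of the
corresponding conditional probability. \qed

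\head{Lemma 5.} Let $s$ be large, and let the input probabilities of a
cell have at most $b$ bits each.

(a) There is a predictor, running in time $2^{O(m)}b^{O(1)}$, whose mean
distance from the true conditional law of each round is at most
$2^{-m/3}$. This holds for every design and all input probabilities.

(b) Suppose the input probabilities are i.i.d.\ with a law from which we
can sample. In expected time $2^{O(m)}b^{O(1)}$, and with negligible
failure probability, one can find a design with the following property.
All predicted probabilities have negligible $\zeta$, except at $k_i$
fixed positions of round $i$, where
\[
\sum_ik_i^\beta\le s^{113.26},\qquad\beta=0.49895.
\]

\pf {\em Step 1: few hints are non-blank.} Label each input with its
probability. Then attach hints and labels to the nodes, depth by depth,
taking the labels of a node's inputs as its input probabilities.

Fix a moment at which the open calls of the cell procedure have
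arguments $\cC_0,\ldots,\cC_k$. For $i\le k$, let $\cH_i$ consist of the
input probabilities and the following data for each node fed by
$\cC_0,\ldots,\cC_{i-1}$: its matrices and delays, its outputs before
its current phase, and the hint of that phase.

We claim that, given $\cH_i$, the bits of $\cC_i$ are independent, with
their labels as probabilities. This is clear for $i=0$. If it holds for
$i$, then the nodes fed by $\cC_i$ are conditionally independent, since
they have disjoint inputs and fresh randomness. The definition of hints
then gives the claim for $i+1$. Moreover, by Lemma~4(a), the hints of
these nodes are conditionally independent given $\cH_i$, and each is
non-blank with conditional probability at most $2^{-s}$.

Let $\Gamma$ be the list of hints in $\cH_k$, and let $\cG$ be the set
of lists with at most $2s^{13}$ non-blank entries. There are only
$s^{O(1)}$ nodes, so for large $s$,
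\begin{equation}
\Pr\{\Gamma\notin\cG\}\le(s^{O(1)}2^{-s})^{2s^{13}}\le2^{-m},\qquad
|\cG|\le(s^{O(1)}2^s)^{2s^{13}}\le2^{3m}.
\label{e:hints}
\end{equation}

Let $\cF$ consist of the input probabilities, the matrices and delays,
and the rounds already emitted. When $k=16$ we take the moment at which
the call begins, and omit that call's staggering matrices from $\cF$.
Completed calls are invertible. Their rounds thus reveal exactly the
node outputs passed to them, together with dummy bits that are
independent of the open nodes. The joint probability of the revealed
node outputs and of any given value of $\Gamma$ is a product with one
factor per node. Each factor can be found by enumeration. So the
posterior of $\Gamma$ given $\cF$, restricted to $\cG$, is computable in
the stated time. The depth is constant, so exact rational arithmetic is
affordable.

{\em Step 2: single-bit rounds.} If $k<16$, predict with the conditional
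probability given $\cF$ and $\{\Gamma\in\cG\}$. By (\ref{e:hints}), the
mean error is at most $2^{-m}$.

{\em Step 3: calls of depth 16.} Given $\cH_{16}$, there are at most
$s^{16}=m(s^3)^{2/3}$ independent streams. So Lemma~2 applies with
$\Lambda=m$. The law of row $V_t$ given $(\cF,V_{<t})$ is a mixture over
$\Gamma$ and over subcubes. Keep the components that have $\Gamma\in\cG$
and are listed by Lemma~2(b), and renormalize. This gives a computable
mixture of at most $2^{13m}$ subcubes, with mean error at most
$2^{1-m}$. These conditional laws define a surrogate law for
$(\cF,V_1,\ldots,V_{2s^3})$, within $s^{O(1)}2^{-m}$ of the true one.

Let $I_t$ and $\hat I_t$ be the true and the surrogate self-information
of $V_t$ given $(\cF,V_{<t})$. Let $\tilde I_t$ be the true one given
also $\Gamma$. By Bayes' rule,
\[
I_t-\tilde I_t=\log\Pr(\Gamma\mid\cF,V_{\le t})
-\log\Pr(\Gamma\mid\cF,V_{<t}).
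\]
By (\ref{e:hints}), each logarithm lies in $[-4m,0]$ except with
probability $2^{1-m}$. Two laws at distance $\delta$ have likelihood
ratio in $[\frac12,2]$ except with probability $3\delta$. Hence
$|\hat I_t-I_t|\le1$ except with probability $O(2^{-m})$. Apply
Lemma~2(a) to $\tilde I_t$. We obtain, except with probability
$s^{O(1)}2^{-m}$,
\begin{equation}
|\hat I_t-F_t|\le15m\quad\mbox{and}\quad
|\hat I_{t+1}-\hat I_t|\le33m\qquad\mbox{for all }t.
\label{e:inc}
\end{equation}

The second condition involves only $\cF$ and the rows, so it holds with
a similar probability under the surrogate law. Apply Lemma~3 to that
law, with $\Lambda=m$ and $g=36m$, and then return to the true law. The
row predictor has mean error $s^{O(1)}2^{-m/2}\le2^{-m/3}$. It needs
only probabilities of systems of linear equations under a mixture of
subcubes. Gaussian elimination on each component supplies these. This
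proves (a).

{\em Step 4: the design.} Let the input probabilities be i.i.d. The
(label, bit) pairs of any one column depend on disjoint, identically
arranged sets of inputs and nodes. They are therefore i.i.d., and their
law does not depend on the design. For each of the $s^{O(1)}$ possible
columns, estimate $\zeta$ of its label from $2^{3s}$ simulations. All
estimates are accurate to $2^{-s}$ except with negligible probability.
For each expansion, rank the phases by their largest estimate and
declare the top $J$ active. By Lemma~4(b), every label in an inactive
phase then has negligible $\zeta$.

The label of a bit emitted singly is its conditional probability given
$\cF$, $\Gamma$ and the hint of its own phase. All these hints are blank
except with probability $s^{O(1)}2^{-s}$. By the observation preceding
Lemma~4 and by Step~2, its predicted probability has negligible $\zeta$.
So $k_i=0$ for single-bit rounds.

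{\em Step 5: counting.} Consider a call of depth 16. By (\ref{e:bern}),
each of its streams has $|K-EK|\le s^{3/2+\xi}$ except with negligible
probability. Define $\bar F_t$ like $F_t$, with each $K$ replaced by its
mean. Then $|F_t-\bar F_t|$ is at most the number of streams with
$|t-\theta-EK|\le s^{3/2+\xi}$. This number has mean
$O(s^{16}s^{3/2+\xi}/s^3)$. Both it and $\bar F_t$ are sums of at most
$s^{16}$ independent indicators. Hoeffding's inequality and
(\ref{e:inc}) give
\[
|\hat I_t-E\bar F_t|=O(s^{14.5+\xi})
\]
except with negligible probability.

By Lemma~3(b), the call has $O(s^{17.5+\xi})$ exceptional positions in
all. It has $O(s^3m+s^{16})=O(s^{17})$ rounds. By concavity, it
contributes $O(s^{17+\beta/2+\xi})$ to $\sum_ik_i^\beta$. There are
$J^{16}=O(s^{96+48\xi})$ such calls, and $113+\beta/2+49\xi<113.26$.
This proves (b). \qed

\head{Lemma 6.} Consider a splitting step on an unsettled pool $p$ of
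size $M\le M_*$.

(a) Suppose that $N$ and the length of the announcements are
$\plog M_*$, that the step has $O(M_*)$ outputs, and that
$E\,\tv(\sP,\sQ)\le M_*^{-3}$. Suppose also that the children are
sampled exactly, with expected tape use polynomial in $M_*$. Then the
corrected step is exact. Its excess is at most $\plog M_*$ plus the
expected sum of the children's excesses.

(b) If $p$ is extreme and the pair gadget is used, its two children
satisfy $E_\sP[\varphi(z_1)+\varphi(z_2)]\le1.12\,\varphi(z(p))$.

\pf (a) The generated outputs have law $\sQ$. After correction they have
law $\min(\sP,\sQ)+(\sP-\sQ)_+=\sP$. Let $M'$ be the number of outputs.
By the chain rule, the expected sum over the children of size minus
entropy is $M'-E\,H(\sQ)$. The maps are invertible and the dummy bits
are fair, so $M'-H(\sP)\le M-H(p)$. Fano's inequality gives
$H(\sQ)\ge H(\sP)-1-M'\tv(\sP,\sQ)$. Rejections cost $O(1)$ verbatim
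bits on average. By Jensen's inequality, a self-delimiting skip count
costs $O(\log M_*)$ bits on average. Leftover bits and announcements
cost $\plog M_*$.

(b) For the two inputs of a pair, write $Z_i=2\sqrt{p_i(1-p_i)}$ and
$T_i=|1-2p_i|$. Direct calculation, as in \cite{arikan}, shows that the
first output has $Z\le Z_1+Z_2$ and $T=T_1T_2$. The second has
$EZ=Z_1Z_2$ and $ET=\max(T_1,T_2)$. For two distinct random entries of a
list, the mean product is at most the square of the mean. With $z=z(p)$,
one child therefore has mean $z$-value at most $2z$, and the other at
most $z^2$. Rounding adds at most $2M_*^{-10}\le z^2$, because
$z>M_*^{-4}$. By concavity, the expectation in (b) is at most
\[
\varphi(3z)+\varphi(2z^2)\le
\Big[\Big(\frac a{a-2}\Big)^h+\Big(\frac a{2a-1}\Big)^h\Big]\varphi(z)
\le1.12\,\varphi(z).
\]
\qed

We can now prove the theorem. Exactness follows by induction on $M$,
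since children have size at most $M/2$. A cell step has at most $3M$
rounds over all its cells, and $2^{-m/3}\le M^{-5}$. So Lemma~5(a) gives
$E\,\tv(\sP,\sQ)\le M^{-3}$, rounding included. The same bound holds for
pair steps and for settled pools.

Put $\Psi(p)=M^\beta\varphi(z(p))$. We claim that every splitting step
satisfies
\begin{equation}
E\sum_{{\rm children}\ p'}\Psi(p')\le\Psi(p).
\label{e:pot}
\end{equation}
It is enough to prove this under $\sP$ with $0.9\Psi(p)$ on the right.
Indeed, passing to $\sQ$ adds at most $3M\cdot M^{-3}$, whereas
$\Psi(p)\ge\varphi(M^{-4})$ and $M>M_1$. For a pair step, use
Lemma~6(b) and $1.12\cdot2^{-\beta}<0.9$.

For a cell step, the design is found from the empirical law of $p$. When
$M\ge2N^2$, the law of $N$ indices drawn without replacement is at most
twice the i.i.d.\ law. So each list at a non-exceptional position of
Lemma~5(b) has negligible mean $\zeta$. By Markov's inequality it is
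joined with negligible probability. Each list that is not joined has
$\varphi(z)=O(s^{-h\xi/2})=O(s^{-250})$. The left side of (\ref{e:pot})
under $\sP$ is therefore at most
\[
(M/N)^\beta\big(s^{113.26}+O(Ns^{-250})\big)=o(M^\beta),
\]
since $N^\beta=s^{113.26165}$. A central pool has
$\Psi(p)\ge M^\beta/2$, so (\ref{e:pot}) holds once $M_1$ is large.

Start from a pool of size $M$. The recursion has at most $1+\log M$
generations, and every pool that is split has
$\Psi\ge\varphi(M^{-4})$. By (\ref{e:pot}), the expected number of
splitting steps, discarded ones included, is $M^\beta\plog M$. Each has
$\plog M$ children.

Each call does polynomial expected work, because $2^{O(m)}=M^{O(1)}$.
This includes the correction. To sample from $(\sP-\sQ)_+$, draw
$u\sim\sP$ and keep it with probability $(1-\sQ(u)/\sP(u))_+$. This
takes $1/\tv(\sP,\sQ)$ draws on average, and is needed with probability
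$\tv(\sP,\sQ)$. Evaluating $\sQ(u)$ requires only the predictors. Thus
the expected time and tape use are polynomial.

Each terminal call has excess $O(\log M)$. Lemma~6(a) now bounds the
total excess by $M^\beta\plog M=O(M^{0.499})$. \qed

\subsection*{Proof of Theorem 2.}

We analyze an ideal sampler in which the entrance step, all splitting
steps and all settled pools are corrected. It is exact, and we take $Y$
to be its output. Outside STG there are $O(n\log n)$ calls, and each
rejects with probability at most $n^{-3}$. The actual sampler therefore
agrees with the ideal one except with probability $O(1/n)$. In time
bounds we do not count these extra corrections. Constants may depend on
$|A|$ and $\alpha$.

{\em Number of calls.} Put $\delta=\omega/2000$ and
$\beta'=1/2+\delta$. In a hash step take $w=\ell_0^{1/2+\delta/2}$. By
(\ref{e:bern}), Lemma~1 and the comparison with i.i.d.\ sampling, all
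but $4w+1$ children have mean $\zeta$ at most
$\exp(-\Omega(\ell_0^\delta))$. Since $h\delta\ge1$, concavity gives
$E\sum\varphi\le4w+O(1)$. This is at most $\ell_0^{\beta'}/4$ if
$\ell_0$ is large. Together with Lemma~6(b), it gives (\ref{e:pot}) with
$\beta'$ in place of $\beta$, for large $n$.

Every pool that is split has size above $n^\omega$ and potential
$\varphi\ge\varphi_*:=\varphi(n^{-4})=\Theta(\ell^{-h})$. So the
expected number of calls, counting each use of STG as one call, is at
most $n^{(1-\omega)\beta'}\plog n$. By Theorem~1, the expected time
spent in STG is at most $n^{\beta'+1/4}\plog n=o(n)$. The accounting of
Lemma~6(a) applies equally to the entrance step. The total excess is
therefore at most
\begin{equation}
n^{(1-\omega)\beta'+0.499\omega}\plog n
\le n^{1/2-\omega/2000}\plog n=O(n^{1/2-2c}).
\label{e:exc}
\end{equation}

{\em Work below one pool.} A pair step, a hash step or a settled pool of
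size $M$ takes $O(M)$ expected operations. The children have total size
at most $M$, and each has size at most $M/2$. By (\ref{e:pot}), their
sizes $M'$ satisfy
\[
E\sum M'\varphi(z(p'))\le2^{\beta'-1}M\varphi(z(p))
\le0.8\,M\varphi(z(p)).
\]
Start from a random pool $p$ of size $M$. Its unsettled descendants in
generation $i$ have expected total size at most
$M\min\{1,0.8^iE\varphi(z(p))/\varphi_*\}$. Summing over $i$, the
expected work outside STG is
\begin{equation}
O\Big(M\log\big(2+E\varphi(z(p))/\varphi_*\big)\Big).
\label{e:work}
\end{equation}

{\em The entrance step.} Given a source block $x'$, each point in the
interval of $y$ has probability $2^{-b}W^\ell(y|x')/Q'(y)$. The first
$b_1$ bits specify a dyadic interval, which meets at most two intervals
of the partition. We tabulate the hash, its inverse, these intervals,
their point probabilities for each $x'$, and the probabilities of all
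hashed prefixes for each $x'$. This takes time $\sqrt n\plog n$.
Afterwards each prediction takes $O(1)$ operations, so the step takes
$O(bn/\ell)=O(n)$.

The dyadic interval meets two intervals with probability at most
$|\Ahat|^\ell\cdot2^{1-b_1}\alpha^{-\ell}\le2^{-\ell}$. Otherwise the
last $b-b_1$ bits are fair, and the first $b_1$ bits have
self-information
\[
b_1-\sum_{i=1}^\ell\log\frac{W(y_i|x'_i)}{Q(y_i)}+o(1).
\]
In particular, each of the last $b-b_1$ pools has
$E\varphi/\varphi_*=O(1)$.

Up to a factor $2$ in probabilities, the letters of $x'$ are i.i.d.\
from the empirical law of $x$. The sum above then has bounded i.i.d.\
terms. Let $\bar K=O(\ell)$ be $b_1$ minus its mean, and put
$w_j=1+|j-\bar K|$. By Hoeffding's inequality and Lemma~1, the pool of
round $j\le b_1$ has $E\zeta=O(\exp(-\Omega(w_j^2/\ell)))$. Masking does
not change $\zeta$. By concavity,
\[
E\varphi(z)/\varphi_*\le\varphi(2\sqrt{E\zeta})/\varphi_*
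=O((\ell/w_j)^{2h}).
\]
Since $\sum_{j\le b_1}\log(2+\ell/w_j)=O(\ell)$, the bounds
(\ref{e:work}) for the $b$ pools add up to $O(n)$. The decoder repeats
only part of the encoder's work.

{\em Message length.} Leftover letters affect the claim by $O(\log n)$,
so we ignore them. Condition on the entrance permutation. Let $U$ be the
string of all the points, $t$ its length in bits and $\nu$ its law. Put
$\iota=t+\log\nu(U)$, which equals $\log(W^n(Y|x)/Q^n(Y))+o(1)$. If $L$
is the message length, (\ref{e:exc}) says that
$E(L-\iota)\le O(n^{1/2-2c})$.

Fix all of the tape except the masks. A valid message determines the
masked outputs, so it decodes to a given $u$ for exactly one of the
$2^t$ masks. The joint probability of that message and of $U=u$ is thus
at most $2^{-t}$. Kraft's inequality gives
$E2^{\iota-L}\le\sum_u\nu(u)=1$, whence $E(\iota-L)_+\le1$. Therefore
$E(L-\iota)_+=O(n^{1/2-2c})$. Markov's inequality, applied to this
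quantity and to the running time, completes the proof. \qed

\subsection*{Proof of Theorem 3.}

Let $i_u(x)=\sum_yW_u(y|x)\log(W_u(y|x)/Q^*(y))$. Its derivative in $u$
is $u\ln2$ times the variance of $\rho(x,Y)$ under $W_u(\cdot|x)$. Since
$Ei_\lambda(X_1)=R(D)>0$, this variance is positive for some $x$. Also,
\begin{equation}
\log\frac{W_u(y|x)}{Q^*(y)}+\lambda\rho(x,y)
=\jmath(x)+\lambda D+\log\frac{W_u(y|x)}{W_\lambda(y|x)}.
\label{e:tilt}
\end{equation}
The last term has mean $O((u-\lambda)^2)$ under $W_u(\cdot|x)$. For $u$
near $\lambda$, the entries of $W_u$ and $Q^*$ are bounded away from
zero. We round them to $\lceil4\log n\rceil$ binary places, preserving
their sums. This changes all totals below by $o(1)$.

{\em Attempts.} First let the coins in the database be random. Put
$n_2=\lceil n^{2/3}\rceil$ and $k=\lceil\log n\rceil$, and cut each of
the two parts into $k$ nearly equal pieces. An {\em attempt} on a piece
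of length $n'$ runs the sampler of Theorem~2 for at most $Cn'$ steps, on
a fresh segment of the database. It succeeds if the sampler stops, the
length bound of Theorem~2 holds, and the information
$\sum_i\log(W_u(Y_i|x_i)/Q^*(Y_i))$ and the distortion
$\sum_i\rho(x_i,Y_i)$ are both within $C'\sqrt{n'}$ of their means. The
encoder can check this in time $O(n')$.

For large $C'$, Theorem~2 and Chebyshev's inequality give success
probability at least $1/2$, whatever the source string and the earlier
attempts. Allow $40k$ attempts for each part, moving to the next piece
after each success. By Hoeffding's inequality, they suffice except with
probability $O(n^{-3})$. The message lists the successful attempts in
$O(k)$ bits, followed by their messages. If anything fails, the encoder
sends a flag and the decoder outputs a fixed string. The time, workspace
and database are all $O(n)$ in the worst case.

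{\em Meeting the rate.} Except with probability $O(n^{-3})$, all letter
counts in each part are within $\sqrt{n'}\log n$ of their means, where
$n'$ is now the length of that part. Assume this, and assume that the
attempts suffice. Let $r=C''n^{1/2-c}$ with $C''$ large, and let
$\iota_1$ be the total information of the first part. That part takes at
most $\iota_1+r$ bits, flags included. Moreover, $\iota_1$ is within
$O(\sqrt n\log n)$ of the sum of $i_\lambda(X_i)$ over that part.

The encoder finds $u$ by bisection so that, up to an error of at most
$1$,
\[
\sum_{i>n-n_2}i_u(X_i)=nR-\iota_1-3r.
\]
At $u=\lambda$ the two sides differ by $O(\sqrt n\log n)$. The left side
has derivative $\Omega(n_2)$ near $\lambda$. So a solution exists with
$|u-\lambda|=O(n^{-1/6}\log n)$, and it can be computed from the letter
counts in time $\plog n$. The decoder does not need $u$.

In the second part, the information and distortion deviate from their
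means by $O(n^{1/3}\log n)=o(r)$. The whole message thus has at most
$nR-r+1$ bits, and we pad it to $\lfloor nR\rfloor$.

{\em Distortion.} Apply (\ref{e:tilt}) pointwise to the first part,
where $u=\lambda$, and in mean to the second part. This gives
\[
\lambda n\rho_n(X_1^n,Y_1^n)\le\sum_{i=1}^n(\jmath(X_i)+\lambda D)-nR
+O(r)+O(n_2(u-\lambda)^2).
\]
The last term is $O(n^{1/3}\log^2n)=O(r)$, which yields (\ref{e:main}).
The failure probability over the source and the database is
$O(n^{-3})$. By Markov's inequality, all but a fraction $O(1/n)$ of the
databases have failure probability at most $n^{-2}$. \qed

\subsection*{Proof of Theorem 4.}

Both sides of (\ref{e:main}) are bounded, and $E\jmath(X_1)=R(D)$.
Taking expectations gives
\[
E\rho_n(X_1^n,Y_1^n)\le D-\frac{R-R(D)}\lambda+O(n^{-1/2-c}).
\]
For (a), take $R=R(D)+\gamma$ and $n=\lceil(C'/\gamma)^\mu\rceil$ with
$C'$ large. Then $\gamma=\Theta(n^{-1/2-c})$, so Theorem~3 applies for
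small $\gamma$, and the right side is at most $D$.

For (b), take
$R=R(D)+\sqrt{V(D)/n}\,\Phi^{-1}(1-\epsilon)+(\lambda C+1)n^{-1/2-c}$,
with $C$ as in (\ref{e:main}). The probability of excess distortion is
at most
\[
n^{-2}+\Pr\Big\{\frac1{\sqrt n}\sum_{i=1}^n(\jmath(X_i)-R(D))
>\sqrt{V(D)}\,\Phi^{-1}(1-\epsilon)+n^{-c}\Big\}.
\]
If $V(D)=0$, the second term vanishes. Otherwise the Berry--Esseen
theorem bounds it by $\epsilon-\Omega(n^{-c})+O(n^{-1/2})$. In both
cases the total is at most $\epsilon$ for large $n$. \qed

\end{document}
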